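\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathscr{U}^{M}}
\newcommand{\Um}{\mathscr{U}^{M,\mathrm{m}}}

\title{Policy Iteration for Continuous Time Optimal Stopping:\\ An Arithmetic--Geometric Mean Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the theorem of Bo, Huang and Wang that policy iteration over stopping intensities in $[M^{-1},M]$ converges to an optimal intensity at the rate $(MT)^n/n!$. We bound the error after $n$ steps by a product of $L^1(0,T)$-distances between policies. Since the policies decrease, $n$ of these distances have sum at most $MT$, and the inequality of arithmetic and geometric means finishes the proof. This yields the faster rate $(MT/n)^n$. The argument needs no backward stochastic differential equation, no It\^o formula and no continuity of the rewards. We also recover the authors' convergence theorem for the relaxed iteration with a learned stopping gap, by a one-step contraction.

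\medskip
\noindent\textbf{Keywords}: Optimal stopping; stopping intensity; policy iteration; performance difference; convergence rate.
\end{abstract}

\section{Introduction}

An optimal stopping problem becomes a control problem once the agent chooses a hazard rate of stopping in place of a stopping time (see Gy\"ongy and \v{S}i\v{s}ka \cite{GS08}). If this rate is capped, policy iteration takes a very simple form. One computes the stopping gap, which is the stopping reward minus the value of the current policy. The next policy uses the largest rate where the gap is nonnegative and the smallest rate elsewhere.

Schemes of this type underlie recent reinforcement learning methods for optimal stopping. Dong \cite{Dong24} and Dai et al.\ \cite{Dai24} studied entropy-regularized versions. For such regularized problems, factorial rates were obtained by Dong \cite{Dong24} with partial differential equations, and by Chee et al.\ \cite{CFL26} with backward stochastic differential equations (BSDEs). Bo et al.\ \cite{BHW26} treated the unregularized problem with intensities in $[M^{-1},M]$. Their Theorem 4.6 states that exact policy iteration converges to an optimal intensity with error at most $C(MT)^n/n!$. Their Theorem 5.1 gives convergence of a relaxed iteration driven by a learned gap. Wang and Zhou \cite{WZ26} then determined how fast the cap may grow along the iteration.

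The proof of the exact convergence theorem in \cite{BHW26} represents each policy by a linear BSDE and compares policies through It\^o's formula. It iterates a Volterra inequality for the successive value increments and sums the resulting series. The limit is then identified by a BSDE stability estimate and a subsequence argument. The present paper avoids all of these tools.

Our contribution has three parts. First, we prove the exact convergence theorem, with a better rate and under weaker assumptions (Theorem~\ref{thm:exact}). The idea is to measure how far the policy moves along each path. Set $\ell_k=\int_0^T|\lambda^{k+1}_t-\lambda^k_t|\,\d t$, and let $\lambda^*$ be the limit of the policies $\lambda^n$. A short induction shows that, for a fixed integrable random variable $Z$, the error of $\lambda^n$ is at most
\[
\E\left[Z\,\ell_0\cdot\ell_1\cdots\ell_{n-1}\int_0^T|\lambda^n_t-\lambda^*_t|\,\d t\right].
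\]
Because $\lambda^1\geq\lambda^2\geq\cdots\geq\lambda^*$, the last $n$ factors have sum at most $MT$. Hence their product is at most $(MT/n)^n$.

Second, we prove the theorem on the learned iteration (Theorem~\ref{thm:learned}) by showing that the optimality error contracts at each step, up to the learning error. The proof in \cite{BHW26} goes through weighted summability of a residual, its Lipschitz dependence on the policy, an auxiliary lemma on sequences, and an optimal control built from a nonlinear BSDE. None of these is needed here. Third, as a complement, we show by an example that the product bound has the right worst-case order (Proposition~\ref{prop:sharp}).

Several ingredients come from earlier work. The performance-difference formula is \cite[Proposition 4.1]{BHW26}; see also \cite[Lemma 3.1]{WZ26} and, in discrete time, Kakade and Langford \cite{KL02}. We reprove it by ordinary calculus. The monotonicity of the policies and the fixed-point property of their limit are from \cite{BHW26}, and we only shorten the argument. Monotonicity was used by Bokanowski et al.\ \cite{BMZ09} to count iterations for discrete obstacle problems, and Wang and Zhou \cite[Section 4.1]{WZ26} use the disjointness of the switching sets to sum error terms. Bounding an error by a policy change times a value change reflects the view of policy iteration as Newton's method (Puterman and Brumelle \cite{PB79}). Our contraction argument follows the pattern of conservative policy iteration (\cite{KL02}; see also Bhandari and Russo \cite{BR21}). The step that we have not seen elsewhere is the pathwise product bound, combined with the inequality of arithmetic and geometric means.

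Section~\ref{sec:problem} describes the model, and Section~\ref{sec:random} introduces the capped intensities. The results on the exact and the learned iteration are stated in Sections~\ref{sec:exact} and~\ref{sec:learned}. Section~\ref{sec:sharp} concerns sharpness. Section~\ref{sec:proofs} contains the proofs.

\medskip
\noindent\textbf{Notations.} The following symbols are used repeatedly.
\begin{center}
\begin{tabular}{ll}
$\E_t$ & Conditional expectation given $\F^1_t$\\
$\E_{t,x}$ & Expectation for the state started at $(t,x)$ and frozen at $x$ on $[0,t]$\\
$u_t$ & The value $u(t,X_t)$ of a Borel function $u$ on $[0,T]\times\R^d$\\
$\|\phi\|$ & The pathwise norm $\int_0^T|\phi_t|\,\d t$ of a process $\phi$, which is a random variable\\
$\kappa$ & The length $M-M^{-1}$ of the interval of admissible intensities
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

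Fix $T>0$ and $M>1$. A complete probability space carries an $r$-dimensional Brownian motion $W$, a square-integrable $\R^d$-valued random variable $\eta$, and a random variable $\xi\sim\mathrm{Exp}(1)$, all independent. Let $\mathbb F^1=(\F^1_t)_{t\in[0,T]}$ be the augmented filtration of $(\eta,W)$. The state $X$ and the reward $\Phi_t$ for stopping at time $t$ are given by
\begin{equation}\label{eq:state}
\d X_t=b(t,X_t)\,\d t+\sigma(t,X_t)\,\d W_t,\quad X_0=\eta,\qquad
\Phi_t:=\int_0^t f(s,X_s)\,\d s+g(t,X_t).
\end{equation}
We work under the following conditions.

\begin{ass}\label{ass}
\begin{itemize}
\item[{\rm(A1)}] The coefficients $b,\sigma$ are Borel. Uniformly in $t$, they are Lipschitz and of linear growth in $x$.
\item[{\rm(A2)}] The rewards $f,g$ are Borel, and $|f(t,x)|\vee|g(t,x)|\leq K(1+|x|^2)$ for a constant $K$.
\end{itemize}
\end{ass}

Assumption~\ref{ass} is implied by that of \cite{BHW26}, where $f$ is also continuous and $g$ is Lipschitz. The only facts we import about \eqref{eq:state} are the following classical consequences of (A1) (see, e.g., Krylov \cite[Chapter 2]{Krylov80}). From any initial time and square-integrable initial state, there is a unique strong solution, and $\sup_t|X_t|^2$ is integrable. The law of the solution started at $(t,x)$ is Borel in $(t,x)$, and $X$ is Markov with these laws. In particular,
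\[
Z:=K(T+2)\Big(1+\sup_{t\in[0,T]}|X_t|^2\Big)
\]
is integrable under $\E$ and under every $\E_{t,x}$.

\section{Randomized Stopping Formulation}\label{sec:random}

Let $\U$ be the set of $\mathbb F^1$-progressively measurable processes with values in $[M^{-1},M]$. Let $\Um$ be the set of Borel functions $\lambda:[0,T]\times\R^d\to[M^{-1},M]$. We regard these feedback policies as elements of $\U$ through $\lambda_t=\lambda(t,X_t)$. For $\lambda\in\U$, put $\tau^\lambda:=\inf\{t;\ \int_0^t\lambda_s\,\d s\geq\xi\}\wedge T$. The capped intensity problem is
\[
\V^M:=\sup_{\lambda\in\U}\J(\lambda),\qquad \J(\lambda):=\E\left[\Phi_{\tau^\lambda}\right].
\]
Write $L^\lambda_{t,s}:=\exp(-\int_t^s\lambda_u\,\d u)$, and define the pathwise reward-to-go and its conditional mean by
\begin{equation}\label{eq:Y}
Y^\lambda_t:=\int_t^T L^\lambda_{t,s}(f_s+\lambda_sg_s)\,\d s+L^\lambda_{t,T}\,g_T,
\qquad P^\lambda_t:=\E_t\big[Y^\lambda_t\big].
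\end{equation}
Given $\F^1_T$, the time $\tau^\lambda$ exceeds $s<T$ with probability $L^\lambda_{0,s}$. It therefore has density $\lambda_sL^\lambda_{0,s}$ on $[0,T)$ and mass $L^\lambda_{0,T}$ at $T$. Hence $\J(\lambda)=\E[Y^\lambda_0]=\E[P^\lambda_0]$. Since $\int_t^T\lambda_sL^\lambda_{t,s}\,\d s+L^\lambda_{t,T}=1$, we also have
\begin{equation}\label{eq:dom}
|g_t|+|Y^\lambda_t|\leq Z,\qquad\forall t\in[0,T].
\end{equation}
In particular, $\V^M$ is finite.

For $\lambda\in\Um$, the value function and the \emph{stopping gap} are the Borel functions $v^\lambda(t,x):=\E_{t,x}[Y^\lambda_t]$ and $\Delta^\lambda:=g-v^\lambda$. The Markov property and \eqref{eq:dom} give
\begin{equation}\label{eq:gap}
\Delta^\lambda_t=g_t-P^\lambda_t=\E_t\big[g_t-Y^\lambda_t\big],\qquad |\Delta^\lambda_t|\leq\E_t[Z].
\end{equation}
Relations involving $\E_t$ are understood almost surely for each fixed $t$. We use right-continuous versions of martingales, so such relations can be integrated in time by Fubini's theorem.

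\section{Policy Improvement}\label{sec:exact}

Two policies are compared through the following identity.

\begin{prop}[Performance Difference]\label{prop:pd}
Let $\lambda\in\Um$, $\phi\in\U$ and $t\in[0,T]$. Then
\begin{equation}\label{eq:pd}
P^\phi_t-P^\lambda_t=\E_t\left[\int_t^T L^\phi_{t,s}(\phi_s-\lambda_s)\Delta^\lambda_s\,\d s\right].
\end{equation}
If $\phi\in\Um$, then for every $(t,x)$ the same identity holds with $v^\phi(t,x)-v^\lambda(t,x)$ on the left and $\E_{t,x}$ on the right.
\end{prop}

The greedy intensity for a gap $z\in\R$ is
\[
\Gamma(z):=M\mathbf 1_{\{z\geq0\}}+M^{-1}\mathbf 1_{\{z<0\}}.
\]
This function is nondecreasing and right-continuous. For $a\in[M^{-1},M]$ and $z,w\in\R$, we have
\begin{align}
(a-\Gamma(z))\,z&\leq0,\label{eq:greedy}\\
(a-\Gamma(z))\,w&\leq|a-\Gamma(z)|\,|w-z|.\label{eq:key}
\end{align}
Here \eqref{eq:greedy} is a sign check, and \eqref{eq:key} follows on writing $w=z+(w-z)$.

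Our main result contains \cite[Theorem 4.6]{BHW26}.

\begin{theorem}[Policy Iteration Convergence]\label{thm:exact}
Let $\lambda^0\in\Um$ be arbitrary, and set $\lambda^{n+1}:=\Gamma(\Delta^{\lambda^n})$ for $n\geq0$. Then $(\lambda^n)_{n\geq1}$ decreases at every $(t,x)$ to a policy $\lambda^*\in\Um$ with $\J(\lambda^*)=\V^M$. In particular, $\lambda^n_t\to\lambda^*_t$ for all $t$, along every path. Moreover, with $C:=\kappa T\,\E[Z]$,
\begin{equation}\label{eq:rate}
0\leq\V^M-\J(\lambda^n)\leq C\left(\frac{\kappa T}{n}\right)^n\leq C\,\frac{(MT)^n}{n!},\qquad\forall n\geq1.
\end{equation}
\end{theorem}

\begin{remark}
The last bound in \eqref{eq:rate} is the rate of \cite{BHW26}. By Stirling's formula, replacing $n!$ with $n^n$ gains a factor of order $\sqrt n\,e^{-n}$. The proof uses only first moments of the rewards. This is convenient because $f(t,X_t)$ need not be square integrable when $\eta$ has only two moments.
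\end{remark}

\section{Policy Iteration with a Learned Stopping Gap}\label{sec:learned}

Suppose now that step $n$ only has access to a Borel approximation $h^n$ of $\Delta^{\lambda^n}$. In \cite{BHW26}, this is a trained parametric function $h^{\theta^*(\lambda^n)}$. Given $\lambda^0\in\Um$ and step sizes $\rho_n\in(0,1]$, the relaxed iteration and its learning loss are
\begin{equation}\label{eq:relaxed}
\lambda^{n+1}:=(1-\rho_n)\lambda^n+\rho_n\Gamma(h^n),\qquad
S_n:=\frac12\,\E\left[\int_0^T L^{\lambda^n}_{0,t}\big|h^n_t-\Delta^{\lambda^n}_t\big|^2\,\d t\right].
\end{equation}
The maximum-principle residual of $\lambda^n$ is
\[
\mathcal R_n:=\E\left[\int_0^T L^{\lambda^n}_{0,t}\Big((M-\lambda^n_t)\big(\Delta^{\lambda^n}_t\big)^++(\lambda^n_t-M^{-1})\big(\Delta^{\lambda^n}_t\big)^-\Big)\,\d t\right].
\]
The next result contains \cite[Theorem 5.1]{BHW26}.

\begin{theorem}[Learning Error Decomposition]\label{thm:learned}
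Let $G_n:=\V^M-\J(\lambda^n)$ be the error of the iteration \eqref{eq:relaxed}. Set $c:=e^{-MT}$ and $C_1:=M\sqrt{2T/c}$. Then, for all $n\geq0$,
\begin{gather}
0\leq e^{-MT}\mathcal R_n\leq G_n\leq e^{MT}\mathcal R_n,\label{eq:residual}\\
G_{n+1}\leq(1-c\rho_n)G_n+C_1\rho_n\sqrt{S_n}.\label{eq:contraction}
\end{gather}
If $\sum_n\rho_n=\infty$ and $\sum_n\rho_n\sqrt{S_n}<\infty$, then $\J(\lambda^n)\to\V^M$ and $\mathcal R_n\to0$.
\end{theorem}

\section{Sharpness of the Rate}\label{sec:sharp}

The following complement is not used in the proof of either theorem.

\begin{prop}[Worst-Case Order]\label{prop:sharp}
Start the exact iteration from $\lambda^0\equiv M$, and let $n\geq1$. Then
\[
\V^M-\J(\lambda^n)\leq\E[Z]\left(\frac{\kappa T}{n+1}\right)^{n+1}.
\]
Conversely, there is a problem satisfying Assumption~\ref{ass}, with $Z=T+2$, for which
\[
\V^M-\J(\lambda^n)\geq e^{-MT}\left(\frac{\kappa T}{n+1}\right)^{n+1}.
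\]
\end{prop}

The payoff in this example is a step function that depends on $n$. We make no sharpness claim for a fixed problem or for Lipschitz payoffs.

\section{Proofs of Results}\label{sec:proofs}

Below, $\Delta^n$ stands for $\Delta^{\lambda^n}$.

\begin{proof}[Proof of Proposition~\ref{prop:pd}]
By \eqref{eq:Y}, each path of $Y^\lambda$ is absolutely continuous, with $\frac{\d}{\d s}Y^\lambda_s=-f_s-\lambda_s(g_s-Y^\lambda_s)$ a.e.\ and $Y^\lambda_T=g_T$. The same holds for $\phi$. The ordinary product rule gives
\[
\frac{\d}{\d s}\Big[L^\phi_{t,s}\big(Y^\phi_s-Y^\lambda_s\big)\Big]=-L^\phi_{t,s}(\phi_s-\lambda_s)\big(g_s-Y^\lambda_s\big).
\]
Integrate over $[t,T]$ and apply $\E_t$, which is allowed by \eqref{eq:dom}. The factor $L^\phi_{t,s}(\phi_s-\lambda_s)$ is bounded and $\F^1_s$-measurable. By \eqref{eq:gap} and the tower property, we may therefore replace $g_s-Y^\lambda_s$ with $\Delta^\lambda_s$. This gives \eqref{eq:pd}. Applying $\E_{t,x}$ in place of $\E_t$ gives the second assertion.
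\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: the limit.} By \eqref{eq:greedy}, $(\lambda^{n+1}-\lambda^n)\Delta^n\geq0$, so Proposition~\ref{prop:pd} gives $\Delta^{n+1}\leq\Delta^n$ at every $(t,x)$. Since $\Gamma$ is nondecreasing, $\lambda^1\geq\lambda^2\geq\cdots$. Let $\lambda^*\in\Um$ be the pointwise limit. Dominated convergence, first in \eqref{eq:Y} and then under $\E_{t,x}$ using \eqref{eq:dom}, yields $\Delta^n\downarrow\Delta^{\lambda^*}$ pointwise. As $\Gamma$ is right-continuous, $\lambda^*=\Gamma(\Delta^{\lambda^*})$. By \eqref{eq:greedy}, the integrand in \eqref{eq:pd} with $\lambda=\lambda^*$ is then nonpositive for every $\phi\in\U$. Thus $\J(\lambda^*)=\V^M$.

\smallskip
\emph{Step 2: the product bound.} Put $\ell_k:=\|\lambda^{k+1}-\lambda^k\|\leq\kappa T$, $Z_0:=Z$ and $Z_{n+1}:=Z_n\ell_n$. We claim that, for all $n\geq0$, $\phi\in\U$ and $t\in[0,T]$,
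\begin{align}
(\phi_t-\lambda^n_t)\Delta^n_t&\leq|\phi_t-\lambda^n_t|\;\E_t[Z_n],\label{eq:local}\\
P^\phi_t-P^{\lambda^n}_t&\leq\E_t\big[Z_n\,\|\phi-\lambda^n\|\big].\label{eq:product}
\end{align}
For each $n$, the first bound implies the second. Indeed, \eqref{eq:pd}, $0<L^\phi_{t,s}\leq1$ and the tower property give
\[
P^\phi_t-P^{\lambda^n}_t\leq\E_t\left[\int_t^T|\phi_s-\lambda^n_s|\,\E_s[Z_n]\,\d s\right]
=\E_t\left[Z_n\int_t^T|\phi_s-\lambda^n_s|\,\d s\right].
\]
For $n=0$, \eqref{eq:local} follows from \eqref{eq:gap}. If the claim holds for $n$, then Step 1 and \eqref{eq:product} with $\phi=\lambda^{n+1}$ give
\[
0\leq\Delta^n_t-\Delta^{n+1}_t\leq\E_t[Z_{n+1}].
\]
Now \eqref{eq:key} with $(a,z,w)=(\phi_t,\Delta^n_t,\Delta^{n+1}_t)$ gives \eqref{eq:local} for $n+1$. This proves the claim.

\smallskip
\emph{Step 3: the rate.} Let $n\geq1$. Taking $\phi=\lambda^*$ and $t=0$ in \eqref{eq:product}, we get
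\begin{equation}\label{eq:final}
0\leq\V^M-\J(\lambda^n)\leq\E\big[Z\,\ell_0\cdot\ell_1\cdots\ell_{n-1}\,\|\lambda^n-\lambda^*\|\big].
\end{equation}
Since $\lambda^1\geq\cdots\geq\lambda^n\geq\lambda^*$, the sum of the last $n$ factors telescopes:
\[
\ell_1+\cdots+\ell_{n-1}+\|\lambda^n-\lambda^*\|=\|\lambda^1-\lambda^*\|\leq\kappa T.
\]
By the inequality of arithmetic and geometric means, their product is at most $(\kappa T/n)^n$. Together with $\ell_0\leq\kappa T$, $\kappa\leq M$ and $n!\leq n^n$, this proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Set $a^n:=(\Gamma(\Delta^n)-\lambda^n)\Delta^n\geq0$ and $A_n:=\E[\int_0^Ta^n_t\,\d t]$, which is finite by \eqref{eq:gap}. The integrand of $\mathcal R_n$ equals $L^{\lambda^n}_{0,t}a^n_t$. By \eqref{eq:greedy}, $(\phi_t-\lambda^n_t)\Delta^n_t\leq a^n_t$ for all $\phi\in\U$, with equality for $\phi=\Gamma(\Delta^n)$. Every weight $L^\phi_{0,t}$ lies in $[c,1]$, so the definition of $\mathcal R_n$ and \eqref{eq:pd} give, respectively,
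\[
cA_n\leq\mathcal R_n\leq A_n,\qquad cA_n\leq G_n\leq A_n.
\]
This proves \eqref{eq:residual}.

Next, \eqref{eq:key} with $(a,z,w)=(\Gamma(\Delta^n),h^n,\Delta^n)$ yields
\[
(\lambda^{n+1}-\lambda^n)\Delta^n=\rho_n\Big(a^n-\big(\Gamma(\Delta^n)-\Gamma(h^n)\big)\Delta^n\Big)\geq\rho_n\big(a^n-M|h^n-\Delta^n|\big).
\]
By the Cauchy--Schwarz inequality, $\E[\|h^n-\Delta^n\|]\leq\sqrt{2TS_n/c}$. Hence \eqref{eq:pd} gives
\[
G_n-G_{n+1}=\J(\lambda^{n+1})-\J(\lambda^n)\geq\rho_n\big(cA_n-C_1\sqrt{S_n}\big)\geq\rho_n\big(cG_n-C_1\sqrt{S_n}\big),
\]
which is \eqref{eq:contraction}. Since $0\leq1-c\rho_j\leq e^{-c\rho_j}$, it follows that, for $n>k$,
\[
G_n\leq G_k\exp\Big(-c\sum_{j=k}^{n-1}\rho_j\Big)+C_1\sum_{j\geq k}\rho_j\sqrt{S_j}.
\]
Under the two series conditions, letting $n\to\infty$ and then $k\to\infty$ gives $G_n\to0$. By \eqref{eq:residual}, $\mathcal R_n\to0$ as well.
\end{proof}

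\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
If $\lambda^0\equiv M$, then $\lambda^0\geq\lambda^1$. So all $n+1$ factors after $Z$ in \eqref{eq:final} have sum at most $\kappa T$, which gives the upper bound.

For the lower bound, take $b=\sigma=0$, $\eta=0$ and $f=0$. Put
\[
\delta:=\frac{T}{n+1},\quad t_k:=T-k\delta,\quad p:=e^{-M\delta},\quad q:=e^{-\delta/M}-p,\quad \gamma_k:=p\sum_{i=0}^{k-1}q^i.
\]
Let $g$ depend on time only, with $g(T)=1$ and $g=\gamma_k$ on $[t_{k+1},t_k)$ for $0\leq k\leq n$. Since $p+q<1$, we have $0=\gamma_0<\gamma_1<\cdots<1$. We may thus take $K=1$, so that $Z=T+2$.

For $0\leq j\leq n+1$, let $\pi^j$ be the policy equal to $M^{-1}$ on $[t_j,T)$ and to $M$ at all other times, and write $w_j(t):=v^{\pi^j}(t,x)$. On $[t_{k+1},t_k)$, where $\pi^j$ equals a constant $a$, formula \eqref{eq:Y} reads
\[
w_j(t)=\gamma_k+e^{-a(t_k-t)}\big(w_j(t_k)-\gamma_k\big).
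\]
Induction on $k$ gives $w_j(t_k)=\gamma_k+q^k$ for $k\leq j$. For $j\leq n$, it follows that $w_j>g$ on $[t_{j+1},T)$ and that $w_j(t_{j+1})=\gamma_{j+1}$. On $[t_{k+1},t_k)$ with $k>j$, the value $w_j$ is a convex combination of $\gamma_{j+1},\dots,\gamma_k$, so $w_j\leq g$ there. Also $w_j(T)=g(T)$. Therefore $\Gamma(\Delta^{\pi^j})=\pi^{j+1}$ for $j\leq n$. As $\pi^0=\lambda^0$, we get $\lambda^j=\pi^j$ for $j\leq n+1$, and
\[
\V^M-\J(\lambda^n)\geq w_{n+1}(0)-w_n(0)=q^{n+1}=e^{-MT}\big(e^{\kappa\delta}-1\big)^{n+1}\geq e^{-MT}(\kappa\delta)^{n+1}.\qedhere
\]
\end{proof}

\end{document}
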